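# Inequalities of bounded height leave a gap of order √k for the group Steiner tree problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the group Steiner tree problem one seeks a cheapest subtree of an $n$-vertex graph that meets each of $k$ given vertex sets. A valid inequality $a^\top x\geqslant\beta$ for the associated dominant has *height* at most $p$ if its positive coefficients are all at least $\beta/p$. The partition inequalities of Ferreira and de Oliveira Filho have height 1. We prove that, for $p\geqslant2$, all valid inequalities of height at most $p$ together have worst-case integrality gap $\Omega(\min\{\sqrt k,(\log n/\log p)^{1/6}\})$. For $p\geqslant k^2$ the gap is $O(\min\{\sqrt k,1+\log n/\log p\})$. Under any bound on the height that depends on $k$ alone, the worst-case gap over graphs of all sizes is thus $\Theta(\sqrt k)$. The lower bound persists after adding all facets lifted from contractions with at most $p$ vertices and applying $p$ rounds of Chvátal–Gomory cuts.

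*Keywords:* Polyhedral combinatorics; Group Steiner tree; Integrality gap; Local cuts; Branch-and-cut algorithms

## 1. Introduction

The Steiner tree problem asks for a cheapest tree joining given vertices of a graph. In VLSI routing a pin may have several admissible positions, and this led Reich and Widmayer [21] to the *group Steiner tree problem* (GST). Its input is a graph $G=(V,E)$ with $n$ vertices, costs $c\colon E\to\mathbb R_+$ and a collection $\mathscr R$ of $k$ subsets of $V$, called *groups*. One seeks a cheapest *$\mathscr R$-tree*, that is, a subtree of $G$ meeting every group.

For fixed $k$ the GST is solved in polynomial time by the method of Dreyfus and Wagner [8]. For general $k$, Garg et al. [13] obtained a ratio polylogarithmic in $n$ and $k$ by rounding a cut relaxation, and Belgi and Nutov [3] recently gave an $O(\log^2k)$-approximation. Halperin et al. [15] showed that the cut relaxation has integrality gap $\Omega(\log^2k)$. This is the best published lower bound in terms of $k$ that we know for undirected graphs with edge costs. Polynomial gaps are known for the directed Steiner tree problem [18,22].

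Ferreira and de Oliveira Filho [12] studied the dominant of the group Steiner tree polytope. They introduced the $\mathscr R$-partition inequalities, showed that facets can be lifted from contracted graphs, gave two extended formulations and proposed the study of directed ones. Lifting from small shrunken graphs also underlies the *local cuts* of Applegate et al. [2], which Althaus et al. [1] applied to Steiner trees.

Following Goemans [14], one may measure a class of inequalities by the worst-case gap that it leaves. For fixed $k$ there is reason to hope that inequalities with small integer data suffice. The problem is then easy, and Conforti and Kaibel [7] proved that the facets of Steiner *cut* dominants have right-hand sides bounded in terms of the number of terminals.

We show that for the GST this hope fails, even approximately. The $\mathscr R$-partition inequalities alone have gap $O(\sqrt k)$. For each $k$ there are arbitrarily large instances whose gap remains $\Omega(\sqrt k)$ after adding every valid inequality with integer coefficients and right-hand side at most $p=n^{\Omega(1/k^3)}$. It remains so after adding every facet lifted from a graph with at most $p$ vertices and applying $p$ rounds of Chvátal–Gomory cuts. On a variant with a unitary root group, a gap of $\Omega(k^{1/3})$ also survives the extended formulations of [12] and the bidirected cut formulation. In the other direction, inequalities of height $\max\{k^2,n^\varepsilon\}$ give a gap of $O(1/\varepsilon)$ for $0<\varepsilon\leqslant1$.

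## 2. The polyhedron and its relaxations

This section defines the relaxations, relates them to familiar cutting planes and bounds their gaps from above. Throughout, $G$ is connected, the groups are non-empty, and the minimum cost $\operatorname{opt}$ of an $\mathscr R$-tree is positive.

### 2.1. Inequalities of bounded height

As in [12], let
$$P^\uparrow:=\operatorname{conv.hull}\{\chi^{E(T)}: T\text{ an }\mathscr R\text{-tree}\}+\mathbb R^E_+ .$$
Every inequality $a^\top x\geqslant\beta$ valid for $P^\uparrow$ has $a\geqslant0$, so only those with $\beta>0$ are of interest. For a positive integer $p$, such an inequality has *height at most $p$* if each of its positive coefficients is at least $\beta/p$. This notion is close to the pitch of Bienstock and Zuckerberg [4].

Let $Q_p$ be the set of all $x\in\mathbb R_+^E$ that satisfy every valid inequality of height at most $p$. The *gap* of a relaxation $Q\supseteq P^\uparrow$ is $\operatorname{opt}/\inf\{c^\top x:x\in Q\}$.

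A partition $\mathscr S$ of $V$ is an *$\mathscr R$-partition* if each part misses some group. Let $\Delta(\mathscr S)$ be the set of edges between different parts. The first formulation of [12] is the set $P_1$ of all $x\geqslant0$ with $x(\Delta(\mathscr S))\geqslant1$ for every $\mathscr R$-partition $\mathscr S$.

**Proposition 1.** *We have $Q_1=P_1$. The points of $Q_p$ satisfy all valid inequalities with integer coefficients and right-hand side at most $p$. If $G$ is complete, they also satisfy all valid inequalities with integer coefficients at most $p/k$.*

**Proof.** The $\mathscr R$-partition inequalities have height 1. Conversely, if $a^\top x\geqslant\beta$ is valid and has height at most 1, then the components of $G-\operatorname{supp}a$ form an $\mathscr R$-partition whose inequality implies it. The second assertion is immediate. The third follows from the second, since a complete graph has an $\mathscr R$-tree with fewer than $k$ edges. □

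Partition $V$ into at most $p$ classes and shrink each class to a vertex, dropping loops and replacing each group by its image. A valid inequality for the new instance becomes valid for $P^\uparrow$ when the dropped edges get coefficient 0. We call it a *local cut of order $p$*. All non-trivial facets obtained through [12, Theorem 5] from graphs with at most $p$ vertices are of this kind.

A *Chvátal–Gomory round* applied to $Q$ adds $a^\top x\geqslant\lceil\beta\rceil$ whenever $a$ is integral and $a^\top x\geqslant\beta$ holds on $Q$. The scaling argument for (ii) below follows an idea of [4].

**Proposition 2.** *Let $x\in Q_p$.*

(i) *The vector $2x$ satisfies all local cuts of order $p$.*

(ii) *Let $Q$ be convex, with $P^\uparrow\subseteq Q\subseteq\mathbb R^E_+$ and $Q+\mathbb R^E_+=Q$. If $2x\in Q$, then $6x$ survives $p$ Chvátal–Gomory rounds applied to $Q$.*

**Proof.** Take a local cut with right-hand side $\beta$ and replace by zero its coefficients smaller than $\beta/(2p)$. A tree of the shrunken graph has fewer than $p$ edges, so the result is valid with right-hand side $\beta/2$. It then has height at most $p$, which gives (i).

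For (ii), let $Q^i$ be the set obtained after $i$ rounds. It contains $P^\uparrow$ and is closed under adding non-negative vectors. Suppose $y\in Q^i$ and $y\geqslant x$, and consider a cut of the next round, with right-hand side $\lceil\beta\rceil$. If $\lceil\beta\rceil\leqslant p$, then $y$ satisfies it by Proposition 1. Otherwise $\lceil\beta\rceil\leqslant(1+1/p)\beta$. Hence $(1+1/p)y\in Q^{i+1}$. Since $2(1+1/p)^p<6$, assertion (ii) follows. □

### 2.2. Upper bounds on the gap

We first record the bound against which our instances will be measured.

**Proposition 3.** *The gap of $P_1$, and hence of every $Q_p$, is at most $\pi\sqrt k$.*

**Proof.** Scale the costs so that $\operatorname{opt}=1$, and write $\mathscr R=\{R_1,\dots,R_k\}$. For $S\subseteq\{1,\dots,k\}$, let $c_v(S)$ be the minimum of 1 and the least cost of a tree containing $v$ and meeting every $R_i$ with $i\in S$. Then $|c_u(S)-c_v(S)|\leqslant c(uv)$ for each edge $uv$.

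Let $S_\theta$ contain each index independently with probability $\theta$. Consider the Shapley value of $c_v$, in the form given by Owen [20]:
$$\varphi_i(v):=\int_0^1\mathbb E\,[c_v(S_\theta\cup\{i\})-c_v(S_\theta\setminus\{i\})]\,d\theta=\int_0^1\frac{\mathbb E\,[c_v(S_\theta)(\mathbf 1_{i\in S_\theta}-\theta)]}{\theta(1-\theta)}\,d\theta .$$
These numbers are non-negative, and $\varphi_i(v)=0$ if $v\in R_i$. They add up to 1, because the integrands add up to the derivative of $\mathbb E\,c_v(S_\theta)$. For any choice of signs, $\sum_i\pm(\mathbf 1_{i\in S_\theta}-\theta)$ has second moment $k\theta(1-\theta)$. Therefore
$$\|\varphi(u)-\varphi(v)\|_1\leqslant c(uv)\int_0^1\sqrt{\frac{k}{\theta(1-\theta)}}\,d\theta=\pi\sqrt k\,c(uv).$$

The rounding of Kleinberg and Tardos [16] gives each $v$ a random label with distribution $\varphi(v)$, so that $u$ and $v$ get different labels with probability at most $\|\varphi(u)-\varphi(v)\|_1$. The label classes form an $\mathscr R$-partition $\mathscr S$. So $1\leqslant\mathbb E\,x(\Delta(\mathscr S))\leqslant\pi\sqrt k\,c^\top x$ for all $x\in P_1$. □

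Once $p$ is a fixed power of $n$, the dependence on $k$ disappears.

**Theorem 4.** *If $p\geqslant k^2$, then the gap of $Q_p$ is $O(1+\log n/\log p)$.*

**Proof.** We use the random partitions of [5,11], in the form that follows from [19, Lemma 3.1]. In a finite metric space with distance $d$, let $N(u,\delta)$ count the points within distance $\delta$ of $u$. For each $\delta>0$ there is a random partition into sets of diameter at most $\delta$ that separates $u$ and $v$ with probability
$$O\!\left(\frac{d(u,v)}{\delta}\Big(1+\log\frac{N(u,\delta)}{N(u,\delta/8)}\Big)\right).\tag{1}$$

Let $\operatorname{opt}=1$, and use the shortest-path metric of $c$, identifying vertices at distance zero. Choose $1/\delta$ uniformly among the powers of two in $[2k,4p]$. There are at least $\frac12\log_2p$ of them. Put $a(e):=c(e)+2\delta$ if the ends of $e$ are separated, and $a(e):=0$ otherwise. The logarithms in (1) telescope over the choices of $\delta$, so $\mathbb E\,a(e)=O(1+\log n/\log p)\,c(e)$.

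Let $T$ be an $\mathscr R$-tree and $F$ its set of separated edges. Mark the ends of the edges of $F$ and one vertex of $T$ in each group. The marked vertices of a component of $T-F$ can be joined to one of them by paths of cost at most $\delta$ each. Hence
$$1\leqslant c(F)+\delta(2|F|+k)\leqslant a(E(T))+\tfrac12 .$$
Thus $a^\top x\geqslant\frac12$ is valid. Its height is at most $p$, since $2\delta\geqslant1/(2p)$. It therefore holds on $Q_p$, and taking expectations finishes the proof. □

## 3. A family of instances

Our groups will be slabs of a $q$-dimensional torus, so that any diagonal of the torus meets them all. The main edges move in diagonal directions, but cannot be chained so as to keep one direction. This makes all $\mathscr R$-trees long. We then show that inequalities of small height cannot detect the obstruction.

### 3.1. The graph and its groups

Let $H=(B,A)$ be a directed graph with a vector $g_e\in\{-1,1\}^q$ on each arc. Walks may use arcs in either direction. The *displacement* of a walk is the sum of the vectors on its arcs, with a minus sign for those used backwards.

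**Lemma 5.** *There is a constant $q_0\geqslant3$ such that, for each $q\geqslant q_0$, there are an orientation $H=(B,A)$ of a connected simple graph and vectors $g_e\in\{-1,1\}^q$ with $|B|\leqslant4096^q$, $|A|\geqslant q$ and the following properties.*

(i) *The displacement of a walk with $\ell$ arcs has $\ell_1$-norm at most $128\sqrt q\,\ell+q^2$.*

(ii) *For all $u\in\mathbb R^q$ and $\psi\in\mathbb R^B$,*
$$\|u\|_2\leqslant\frac{128}{|A|}\sum_{e=bb'\in A}|u^\top g_e+\psi(b')-\psi(b)|.\tag{2}$$

**Proof.** By a theorem of Erdős and Sachs [9], there is a connected 4096-regular graph of girth at least $q$ with at most $4096^q$ vertices. Its girth forces $|B|\geqslant2^{\lfloor(q-1)/2\rfloor}$ and $|A|\geqslant q$. Orient it arbitrarily and choose the $g_e$ independently and uniformly.

Fix a path or cycle with $\ell\geqslant q$ arcs, and a vector in $\{-1,1\}^q$. The inner product of this vector with the displacement is a sum of $q\ell$ independent signs. By Hoeffding's inequality it exceeds $128\sqrt q\,\ell$ with probability at most $\exp(-128^2\ell/2)$. For each $\ell$ there are at most $2^q\,4096^{q+\ell}\leqslant2^{25\ell}$ choices. So, with probability more than $\frac12$, all such paths and cycles have displacement of norm at most $128\sqrt q\,\ell$.

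Any walk decomposes into cycles, arcs used forth and back, and one path. Every cycle has at least $q$ arcs, and a path with fewer than $q$ arcs has displacement of norm at most $q^2$. This gives (i).

For (ii), let $\Phi(u)$ be the minimum over $\psi$ of the sum in (2). For some minimizer the vanishing terms contain a spanning tree. Indeed, while they do not, we can shift $\psi$ on one of their components, without changing the sum, until a further term vanishes.

Fix a unit vector $u$ and a spanning tree, and condition on the vectors of the tree arcs. Requiring their terms to vanish determines $\psi$ up to a constant. For any other arc, $X=u^\top g_e$ is symmetric, with $\mathbb EX^2=1$ and $\mathbb EX^4\leqslant3$. The Paley–Zygmund inequality gives $\Pr[|X|\geqslant\frac12]\geqslant\frac3{16}$. By symmetry, the term of $e$ is at least $\frac12$ with probability at least $\frac3{32}$.

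There are at least $|A|/2$ such arcs, and they are independent. By Chernoff's bound the sum is below $3|A|/256$ with probability at most $\exp(-3|A|/512)=\exp(-12|B|)$. There are at most $4096^{|B|}$ spanning trees, so
$$\Pr[\Phi(u)<3|A|/256]\leqslant\exp(-|B|).$$

The unit sphere has a $1/(256\sqrt q)$-net with at most $(768\sqrt q)^q$ points. For large $q$, with probability more than $\frac12$, we have $\Phi\geqslant3|A|/256$ on the whole net. As $\Phi$ is $|A|\sqrt q$-Lipschitz, we then have $\Phi\geqslant|A|/128$ on the sphere, and (ii) follows by homogeneity. □

Fix integers $q\geqslant q_0$, $p\geqslant2$ and $\sigma\geqslant2$, a graph $H$ as in Lemma 5, and a vertex $o\in B$. Put
$$\ell_0:=3(q+1)|B|,\qquad\rho:=2q\ell_0^2|A|,\qquad J:=\lfloor\log_2p\rfloor+1 .$$
Let $h_0$ be the least power of two that is at least $q\rho$, and let
$$W:=2^{Jq^2}h_0,\qquad L:=2\sigma W .$$

The graph $G_0$ has vertex set $\mathbb Z_L^q\times B$. Its edges come in *types* $\tau=(b,w,b')$. For each $t\in\mathbb Z_L^q$, the edge of type $\tau$ *at $t$* joins $(t,b)$ to $(t+w,b')$. Each type has a weight $\mu_\tau$. There are

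(i) a *main* type $(b,g_e,b')$, of weight $1/|A|$, for each arc $e=bb'$ of $H$;

(ii) an *axis* type $(o,\mathbf e_j,o)$, of weight $1/q$, for each standard unit vector $\mathbf e_j$.

All these edges have cost 1. For $1\leqslant j\leqslant q$ and $0\leqslant s<\sigma$ there is a group
$$R_{j,s}:=\{(t,b):2sW\leqslant t_j<(2s+1)W\}.$$

The *unrooted instance* is $G_0$ with $\sigma=2$. It has $2q$ groups. The *rooted instance* has $\sigma=\lceil\sqrt q\rceil$, an additional vertex $r$ joined to every $(t,o)$ by an edge of cost $L$, and the additional group $\{r\}$. It has at most $3q^{3/2}$ groups. Since $\log h_0=O(q)$, both instances satisfy
$$|V|\leqslant p^{Cq^3}\tag{3}$$
for an absolute constant $C$.

We write $\widetilde G$ for the infinite graph on $\mathbb Z^q\times B$ with the same edge types. It covers $G_0$ by reduction modulo $L$. For each $b\in B$, fix a walk $K_b$ in $\widetilde G$ from $(0,o)$ to $(0,b)$ with at most $(q+1)|B|$ edges. To find one, take an $o$–$b$ path of $H$ and precede its lift by axis edges that cancel its displacement. In particular, $G_0$ is connected.

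**Proposition 6.** *In both instances, $\operatorname{opt}\geqslant L\sqrt q/1024$.*

**Proof.** Let $T$ be any tree of $G_0$, and lift it to $\widetilde G$. Let $d_j$ be the difference between the largest and smallest $j$th coordinates of its vertices. Consider a closed walk that traverses each edge of the lifted tree twice. Cut it into at most $2q$ pieces, so that both extremes of every coordinate occur at ends of pieces.

Deleting the axis edges from a piece leaves a walk in $H$. By Lemma 5(i), a piece with $\ell$ edges therefore moves by at most $128\sqrt q\,\ell+q^2$ in $\ell_1$-norm. These movements add up to at least $2\sum_jd_j$, so
$$\sum_jd_j\leqslant128\sqrt q\,|E(T)|+q^3 .$$

For each $j$, the tree meets at most $1+d_j/W$ of the groups $R_{j,s}$. As $W\geqslant2q^2$, the total number of these groups met by $T$ is at most
$$\tfrac32q+128\sqrt q\,|E(T)|/W.\tag{4}$$

In the unrooted instance an $\mathscr R$-tree meets $2q$ groups, so it has at least $W\sqrt q/256=L\sqrt q/1024$ edges.

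In the rooted instance, suppose $r$ has degree $m$ in an $\mathscr R$-tree. If $m\geqslant\sigma/3$, the cost is at least $L\sqrt q/3$. Otherwise, sum (4) over the $m$ trees left by deleting $r$. They meet $\sigma q$ groups, so together they have at least $\sigma W\sqrt q/256=L\sqrt q/512$ edges. □

### 3.2. A fractional solution

Define $x^*(e):=1000\,\mu_\tau L^{1-q}$ for each edge $e$ of type $\tau$. In the rooted instance, also put $x^*(e):=L^{-q}$ for the edges at $r$. Then
$$c^\top x^*=2000L\ \text{ (unrooted)},\qquad c^\top x^*=2001L\ \text{ (rooted)}.\tag{5}$$

Our aim is to show that $x^*\in Q_p$. Fix a valid inequality of height at most $p$. After scaling, it reads $a^\top x\geqslant p$, and each positive coefficient is at least 1. Let $a_\tau(t)$ be the coefficient of the edge of type $\tau$ at $t$.

Let $\nu$ be the probability distribution on $\mathbb Z^q$ proportional to $\exp(-\|z\|_1/\rho)$. A bar denotes averaging with respect to $\nu$, as in $\bar f(t,b):=\sum_z\nu(z)f(t+z,b)$. Put
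$$\Lambda(t):=\sum_\tau\mu_\tau\bar a_\tau(t),\qquad\lambda:=L^{-q}\sum_{t\in\mathbb Z_L^q}\Lambda(t).$$
The edges of $G_0$ contribute exactly $1000L\lambda$ to $a^\top x^*$.

We first bound the variation of a single averaged function along a random diagonal step.

**Lemma 7.** *Let $f\colon V\to\mathbb R$ satisfy $|f(v)-f(v')|\leqslant a(vv')$ on every edge. For each $t\in\mathbb Z^q_L$, and for $g$ uniform in $\{-1,1\}^q$,*
$$\mathbb E\,|\bar f(t+g,o)-\bar f(t,o)|\leqslant257\,\Lambda(t).$$

**Proof.** For $\tau=(b,w,b')$, let $F_\tau(t):=\bar f(t+w,b')-\bar f(t,b)$. Then $|F_\tau(t)|\leqslant\bar a_\tau(t)\leqslant|A|\Lambda(t)$. If $\|s\|_1\leqslant q\ell_0$, then $|\nu(z-s)-\nu(z)|\leqslant(2q\ell_0/\rho)\,\nu(z)$ for all $z$. Consequently,
$$|F_\tau(t+s)-F_\tau(t)|\leqslant\frac{2q\ell_0}{\rho}\,\bar a_\tau(t)\leqslant\frac{\Lambda(t)}{\ell_0}.$$

Fix $t$. Define the *value* of a walk as the sum, over its edges, of $\pm F_\tau(t)$, where $\tau$ is the type of the edge and the sign records the direction of traversal. By the last inequality, along any walk from $(t,o)$ with at most $\ell_0$ edges, the increment of $\bar f$ differs from the value by at most $\Lambda(t)$.

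Let $u_j:=F_\tau(t)$ for the $j$th axis type, and let $\psi(b)$ be the value of $K_b$. For an arc $e=bb'$ with main type $\tau$, form a closed walk in $\widetilde G$ as follows. Follow $K_b$, take the main edge to $(g_e,b')$, follow the translate of $K_{b'}$ backwards to $(g_e,o)$, and return along $q$ axis edges. This walk has at most $\ell_0$ edges. After translation by $t$, the increment of $\bar f$ along it is zero. Hence
$$|\psi(b)+F_\tau(t)-\psi(b')-u^\top g_e|\leqslant\Lambda(t).$$

The mean of $|F_\tau(t)|$ over the main types is at most $\Lambda(t)$, so (2) gives $\|u\|_2\leqslant256\Lambda(t)$. Finally, a walk of $q$ axis edges from $(t,o)$ to $(t+g,o)$ has value $u^\top g$, and $\mathbb E|u^\top g|\leqslant\|u\|_2$. □

Distances cannot in general be measured by a single function. Here the bound on the height is needed. For $t,t'$ in the real torus $\mathbb T:=(\mathbb R/L\mathbb Z)^q$, let
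$$D(t,t'):=\min\{p,\ \operatorname{dist}_a((\lfloor t\rfloor,o),(\lfloor t'\rfloor,o))\},$$
where $\operatorname{dist}_a$ is the shortest-path distance for the lengths $a$. This is a pseudometric with values in $\{0\}\cup[1,p]$.

Let $\alpha_j$ be the mean of $a$ over the edges of the $j$th axis type, so that $\sum_j\alpha_j\leqslant q\lambda$. Write $\|w\|_\alpha:=\sum_j\alpha_j|w_j|$. From now on $t$ is uniform in $\mathbb T$. For all $w\in\mathbb R^q$,
$$\mathbb E\,D(t,t+w)\leqslant\|w\|_\alpha.\tag{6}$$
Indeed, adding $\theta\mathbf e_j$ with $0\leqslant\theta\leqslant1$ moves $\lfloor t\rfloor$ along an axis edge with probability $\theta$, independently of $\lfloor t\rfloor$. The general case follows from the triangle inequality.

The next lemma says that, at most scales, three nearby points are rarely all far apart in $D$. Its telescoping step is the coarse differentiation of Eskin et al. [10], which Lee and Raghavendra [17] applied to flow–cut gaps. Deducing structure from behaviour along lines is in the spirit of Cheeger and Kleiner [6]. Let
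$$M(y,z):=\mathbb E\min\{D(t,t+y),\,D(t,t+z),\,D(t+y,t+z)\}.$$

**Lemma 8.** *For all $y,z\in\mathbb R^q$,*
$$\sum_{i\geqslant0}2^{-i}M(2^iy,2^iz)\leqslant48J\,(\|y\|_\alpha+\|z\|_\alpha).$$

**Proof.** We first treat three-term progressions. Let
$$N(w):=\mathbb E\min\{D(t-w,t),D(t,t+w)\},\qquad D':=\sum_{l=0}^{J-1}\min\{D,2^l\}.$$
Each summand of $D'$ is a pseudometric. Suppose $m:=\min\{D(t-w,t),D(t,t+w)\}$ is positive. Then $1\leqslant m\leqslant p$, so $m/2<2^l\leqslant m$ for some $l<J$. For that summand, the triangle inequality through $t$ has slack at least $2^l$. Therefore, also when $m=0$,
$$m\leqslant2\,[D'(t-w,t)+D'(t,t+w)-D'(t-w,t+w)].$$
With $\omega(w):=\mathbb E\,D'(t,t+w)$, this gives $N(w)\leqslant4\omega(w)-2\omega(2w)$. Telescoping and using (6), we get
$$\sum_{i\geqslant0}2^{-i}N(2^iw)\leqslant4\omega(w)\leqslant4J\|w\|_\alpha.\tag{7}$$

Now fix $t$ and take it as the origin. Consider the five progressions
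$$(y,\,z,\,2z-y),\quad(2z-y,\,0,\,y-2z),\quad(y-2z,\,y,\,y+2z),$$
$$(y,\,0,\,-y),\quad(-y,\,z,\,y+2z).$$
In each, take the smaller $D$-length of its two steps, and let $\varepsilon$ be the largest of these five numbers. We claim that two of the points $0,y,z$ are within distance $2\varepsilon$.

Suppose not. The first step of the first progression is longer than $\varepsilon$, so $D(z,2z-y)\leqslant\varepsilon$. Then $D(2z-y,0)>\varepsilon$, and the second progression gives $D(0,y-2z)\leqslant\varepsilon$. Then $D(y-2z,y)>\varepsilon$, and the third gives $D(y,y+2z)\leqslant\varepsilon$. In the same way the fourth gives $D(0,-y)\leqslant\varepsilon$, and then the fifth gives $D(z,y+2z)\leqslant\varepsilon$. So $D(y,z)\leqslant2\varepsilon$, a contradiction.

Averaging the claim over $t$ yields
$$M(y,z)\leqslant2\,[N(z-y)+N(y-2z)+N(2z)+N(y)+N(y+z)].$$
The seminorms of the five arguments add up to at most $4\|y\|_\alpha+6\|z\|_\alpha$. The lemma now follows from (7). □

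**Theorem 9.** *In both instances, $x^*\in Q_p$.*

**Proof.** Let $t$, $g$ and $\xi$ be independent, where $g$ is uniform in $\{-1,1\}^q$ and $\xi\in\mathbb R^q$ has density proportional to $\exp(-\|\xi\|_1/q)$. Since $\mathbb E|\xi_j|=q$, we have $\mathbb E(\|g\|_\alpha+\|\xi\|_\alpha)\leqslant2q^2\lambda$. There are more than $Jq^2$ powers of two in $[h_0,W]$. By Lemma 8, one of them, say $h$, satisfies
$$\mathbb E\,M(hg,h\xi)\leqslant96h\lambda.\tag{8}$$
We claim that
$$\mathbb E\,D(t,t+hg)\leqslant1000h\lambda.\tag{9}$$

For $s\in\mathbb T$, let $f_s(v):=\min\{p,\operatorname{dist}_a(v,(\lfloor s\rfloor,o))\}$. Lemma 7 applies to every $f_s$. We abbreviate $f_s(\lfloor t\rfloor,o)$ to $f_s(t)$, and likewise for $\bar f_s$. Thus $f_s(t)=D(t,s)$. By the triangle inequality, any three points satisfy
$$D(t,t')\leqslant|f_s(t')-f_s(t)|+2\min\{D(t,t'),D(t,s),D(t',s)\}.$$
Taking $t'=t+hg$ and $s=t+h\xi$, and using (8), we obtain
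$$\mathbb E\,D(t,t+hg)\leqslant\mathbb E\,|f_s(t+hg)-f_s(t)|+192h\lambda.\tag{10}$$

Whatever $s$ is, $|f_s(t)-\bar f_s(t)|\leqslant\sum_z\nu(z)D(t,t+z)$. Under $\nu$, the mean of $|z_j|$ is $1/\sinh(1/\rho)\leqslant\rho$. So by (6) this bound has expectation at most $q\rho\lambda\leqslant h\lambda$. The same holds at $t+hg$. Hence
$$\mathbb E\,|f_s(t+hg)-f_s(t)|\leqslant2h\lambda+\sum_{i=0}^{h-1}\mathbb E\,|\bar f_s(t+(i+1)g)-\bar f_s(t+ig)|.\tag{11}$$

In the $i$th term put $\hat t:=t+ig$ and $\hat\xi:=\xi-(i/h)g$, so that $s=\hat t+h\hat\xi$. Given $g$, the point $\hat t$ is uniform and independent of $\hat\xi$. Moreover, since $\|(i/h)g\|_1\leqslant q$, the density of $\hat\xi$ is at most $\exp(1)<3$ times that of $\xi$. So the $i$th term is at most
$$3\,\mathbb E\,|\bar f_{t+h\xi}(t+g)-\bar f_{t+h\xi}(t)|.$$
Here the function no longer depends on $g$. Applying Lemma 7 for fixed $t$ and $\xi$, we bound this by $771\,\mathbb E\,\Lambda(\lfloor t\rfloor)=771\lambda$. As $192+2+771<1000$, inequalities (10) and (11) give (9).

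Finally, consider the vertices $(\lfloor t\rfloor+ihg,o)$ for $i=0,\dots,L/h$. Each coordinate runs through a whole residue class modulo $h$, and $h\leqslant W$. So these vertices meet every $R_{j,s}$. Join consecutive ones by shortest paths for the lengths $a$. In the rooted instance add the edge from $r$ to $(\lfloor t\rfloor,o)$, and call its coefficient $a_0(t)$. In the unrooted instance let $a_0(t):=0$.

The resulting subgraph contains an $\mathscr R$-tree, so
$$p\leqslant a_0(t)+\sum_{i=0}^{L/h-1}D(t+ihg,\,t+(i+1)hg).$$
The truncation in $D$ does no harm, because a truncated term already equals $p$. Taking expectations and using (9), we get $p\leqslant\mathbb E\,a_0(t)+1000L\lambda=a^\top x^*$. □

## 4. Lower bounds for formulations

We now draw the consequences of Theorem 9. Let $Q_p^+$ be obtained from $Q_p$ by adding all local cuts of order $p$ and then applying $p$ Chvátal–Gomory rounds.

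**Theorem 10.** *For all integers $k,n,p\geqslant2$ there is an instance with unit costs, at most $k$ groups and at most $n$ vertices on which $Q_p^+$, and hence $Q_p$, has gap*
$$\Omega\big(\min\{\sqrt k,\ (\log n/\log p)^{1/6}\}\big).$$
*The implied constant is absolute. The same bound holds for a complete graph with metric costs.*

**Proof.** With $C$ as in (3), let
$$q:=\big\lfloor\min\{k/2,\ (\log n/(C\log p))^{1/3}\}\big\rfloor.$$
If $q<q_0$, the claimed bound is a constant, and a single edge with its ends as groups will do. Otherwise take the unrooted instance. It has at most $k$ groups and at most $n$ vertices. By Theorem 9 and Proposition 2, $6x^*\in Q_p^+$. Proposition 6 and (5) give a gap of $\Omega(\sqrt q)$.

Now complete the graph, using shortest-path distances as costs. This does not change the optimum. Any valid inequality for the complete graph restricts to one for $G_0$, with the same bound on its height. So $x^*$, extended by zeros, still lies in $Q_p$, and the same argument applies. □

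In particular, the gap is $\Omega(\sqrt k)$ as soon as $n\geqslant p^{Ck^3}$, which by Proposition 3 is optimal up to a constant factor. By Proposition 1, on complete graphs this also covers all valid inequalities with integer coefficients at most $p/k$, whatever their right-hand sides.

We turn to extended formulations. Suppose that the root group is $\{r\}$. Then the formulations $P_2$ and $P_3$ of [12] both project onto the set of all $x\geqslant0$ such that $x(\delta(S))\geqslant1$ whenever $S$ contains $r$ and misses some group. The *bidirected cut formulation* splits each $x(e)$ between the two orientations of $e$, and requires one unit to leave each such $S$.

**Corollary 11.** *For all integers $k,n,p\geqslant2$ there is an instance with a unitary root group, at most $k$ groups and at most $n$ vertices for which the following holds. Intersect $Q_p$ with the projections of $P_2$, $P_3$ and the bidirected cut formulation, add all local cuts of order $p$, and apply $p$ Chvátal–Gomory rounds in the edge variables. The resulting relaxation has gap*
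$$\Omega\big(\min\{k^{1/3},\ (\log n/\log p)^{1/6}\}\big).$$

**Proof.** Argue as for Theorem 10, using the rooted instance and $(k/3)^{2/3}$ in place of $k/2$. If $S$ contains $r$ and misses a group, then $(S,V\setminus S)$ is an $\mathscr R$-partition, so $x^*(\delta(S))\geqslant1$. Giving the value $x^*(e)$ to both orientations of each edge $e$ shows that $2x^*$ lies in all three projections. Proposition 2 now applies. □

Branching on edges does not help much either. Consider a branch-and-cut tree in which each branching deletes an edge in one child and contracts it in the other. The bound at a node is the cost of the contracted edges plus the optimum over $Q_p$ of the current minor. Thus cuts need only be valid locally.

**Theorem 12.** *On the unrooted instance, with its $k=2q$ groups and $n$ vertices, any such tree that proves a lower bound greater than $4001L=O(\operatorname{opt}/\sqrt k)$ has at least $2^L=2^{\Omega(n^{2/k})}$ leaves.*

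**Proof.** Take a node of depth at most $L$, with deleted edges $F_0$ and contracted edges $F_1$. Then $x^*(F_0)\leqslant1000L^{2-q}\leqslant\frac12$.

Let $a^\top x\geqslant\beta$ be valid for the minor and of height at most $p$. Give coefficient $\beta$ to the edges of $F_0$ and coefficient 0 to those of $F_1$. The resulting inequality is valid for $G_0$ and has height at most $p$. By Theorem 9, the restriction $x'$ of $x^*$ to the minor satisfies $a^\top x'\geqslant\beta/2$.

Hence $2x'$ is feasible at the node, whose bound is at most $L+4000L$ by (5). So every leaf has depth greater than $L$. It remains to note that $L=(n/|B|)^{1/q}\geqslant n^{2/k}/4096$. □

## 5. Conclusion

In the worst case, the $\mathscr R$-partition inequalities already achieve, up to a constant factor, all that can be achieved by inequalities whose height is bounded in terms of the number of groups. The same is true of facets lifted from graphs whose size is so bounded. A gap independent of $k$ requires height $n^{\Omega(1)}$, and such a height suffices provided that it is at least $k^2$.

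Our instances are exponentially large in $k$ and the constants are poor. The results therefore do not bear on the usefulness of these cuts for typical VLSI instances.

Two questions remain. For $p\geqslant k^2$ and $k$ large, Theorems 4 and 10 place the exponent of $\log n/\log p$ in the worst-case gap between $1/6$ and 1, and we do not know its value. Our graphs are also high-dimensional, and it would be interesting to know how strong $Q_p$ is on the planar grids that occur in routing.
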